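\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage[bookmarks,colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\haus}{\mathcal{H}^1}
\newcommand{\dist}{\mathrm{d}}
\DeclareMathOperator{\diam}{diam}

\title[Continua that maximize the Cheeger constant]{Exact value and optimal regularity for continua that maximize the Cheeger constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of maximizing the \emph{Cheeger constant} of a plane domain $\Omega$ by removing a continuum of prescribed length $L$. When $\Omega$ is simply connected and of class $C^{1,1}$, we solve it exactly for every sufficiently large $L$. The maximum equals $(P(\Omega)+2L)/|\Omega|$, with no remainder, and every maximizer is a \emph{simple curve of class $C^{1,1}$} that does not meet the boundary. This regularity is optimal.

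We also characterize the continua at which the Cheeger constant is \emph{strictly monotone}, answering a question of Zucco. It follows that in a convex domain the maximizers are Ahlfors regular for every length, whereas in a smooth nonconvex domain short maximizers need not be.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{Cheeger constant} of a bounded open set $A\subset\mathbb R^2$ is
\begin{equation}\label{cheeger}
h(A):=\inf_{u\in W^{1,1}_0(A)\setminus\{0\}}\frac{\int_A|\nabla u|\,dx}{\int_A|u|\,dx}.
\end{equation}
It is the infimum of the ratio $P(E)/|E|$ of perimeter to area among sets $E$ compactly contained in $A$. It is also the limit, as $p\to1$, of the first Dirichlet eigenvalue $\lambda_p(A)$ of the $p$-Laplacian \cite{kawfri}. The compact containment matters here, because it makes $h$ sensitive to the removal of a curve.

Throughout the paper $\Omega\subset\mathbb R^2$ is a bounded connected open set with Lipschitz boundary, and a \emph{continuum} is a nonempty compact connected set. Given $L>0$, we consider the problem
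\begin{equation}\label{prob}
m(L):=\max\{h(\Omega\setminus\Sigma):\ \Sigma\subset\overline\Omega\text{ continuum},\ \haus(\Sigma)=L\}.
\end{equation}
A maximizer exists by \cite[Theorem~1.1]{zuc}, since $1/h$ is monotone and lower semicontinuous for the Hausdorff convergence of open sets.

This is the endpoint $p=1$ of the problem of the best stiffening rib for a membrane, introduced by Tilli and Zucco \cite{tilzuc}. They found the leading order of the optimal value as $L\to\infty$ (for $p=1$ their formula reads $2L/|\Omega|$), together with comb-shaped sets that are asymptotically optimal. Zucco \cite{zuc} then proved Ahlfors regularity of the optimal continua for $p>1$, by an abstract argument that requires the set function to be strictly monotone under enlargements of $\Sigma$. He left open whether the Cheeger constant has this property. For the related compliance problem with a length penalization, the optimal sets are finite unions of smooth curves meeting at triple junctions \cite{clls}. The exact solutions known to us for problems of this kind concern distance functionals and special data, such as a circle \cite{chetep} or a tubular neighborhood of the curve to be found \cite{til}.

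Our main result is that \eqref{prob} can be solved exactly in \emph{every} smooth simply connected domain, once the length exceeds a threshold.

\begin{theorem}[Exact value]\label{teo:value}
Let $\Omega$ be simply connected and of class $C^{1,1}$. There exists $L_0=L_0(\Omega)$ such that
\begin{equation}\label{formula}
m(L)=\frac{P(\Omega)+2L}{|\Omega|}\qquad\text{for every }L\geq L_0.
\end{equation}
\end{theorem}

Thus the optimal value depends on $\Omega$ only through its area and perimeter, and requiring $\Sigma$ to be connected costs nothing. Because \eqref{formula} has no remainder, it also determines the regularity and the topology of all the maximizers.

\begin{theorem}[Regularity]\label{teo:reg}
Let $\Omega$ and $L\ge L_0$ be as in Theorem~\ref{teo:value}. Every maximizer of \eqref{prob} is a simple curve (an arc or a closed curve) of class $C^{1,1}$, contained in $\Omega$, whose curvature satisfies $|\kappa|\le m(L)$. For every such $L$ there is a maximizer that attains this bound and is not of class $C^2$.
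\end{theorem}

In particular, maximizers have no corners and no triple junctions, and combs are never optimal in this range.

The inequality $\le$ in \eqref{formula} is elementary. For the opposite one we must find a single curve, of prescribed length, such that \emph{no} subset of $\Omega\setminus\Sigma$ has a smaller ratio than the whole. Parallel strands at mutual distance $2/m(L)$ have the right ratio, but they do not fit a general domain, and no defect can be tolerated. The idea is to let a strand meander. In units where $m(L)=1$, we show that a meandering strand can serve a band of \emph{any} thickness greater than $2$ with no loss at all, and that this remains true under small deformations of the band. This freedom lets us fill $\Omega$ with one spiral band, which follows the level lines of a conformal map.

We next turn to the question in \cite{zuc}. A continuum $\Sigma\subset\overline\Omega$ of finite length is called \emph{improvable} if for every $\varepsilon>0$ there is a continuum $\Sigma'$ with
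\[
\Sigma\subset\Sigma'\subset\overline\Omega,\qquad \haus(\Sigma'\setminus\Sigma)\le\varepsilon,\qquad h(\Omega\setminus\Sigma')>h(\Omega\setminus\Sigma).
\]
Strict monotonicity, in the form used in \cite{zuc}, where the enlargement has to respect the length constraint, asks that every continuum of finite positive length be improvable. The Cheeger sets in the next statement are those of Definition~\ref{def.rel}.

\begin{theorem}[Strict monotonicity]\label{teo:mon}
A continuum $\Sigma\subset\overline\Omega$ of finite length is improvable if and only if no Cheeger set of $\Omega\setminus\Sigma$ lies at positive distance from $\Sigma$.
\end{theorem}

The answer to the question is therefore negative, and the restriction on $L$ in Theorems~\ref{teo:value} and \ref{teo:reg} cannot be dropped.

\begin{corollary}[Irregular maximizers]\label{cor.dumb}
There is a smooth simply connected $\Omega$ in which, for $L<1$, every admissible continuum is a maximizer of \eqref{prob} and none is improvable. In particular, some maximizers are not Ahlfors regular.
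\end{corollary}

In a convex domain, however, strict monotonicity holds wherever the argument of \cite{zuc} needs it.

\begin{corollary}[Convex domains]\label{cor.convex}
Let $\Omega$ be convex. Every continuum of finite length with $h(\Omega\setminus\Sigma)>h(\Omega)$ is improvable, and $m$ is strictly increasing. For every $L>0$, every maximizer $\Sigma$ satisfies
\[
s\le\haus(\Sigma\cap B_s(x))\le2\pi s\qquad\text{for }x\in\Sigma,\quad 0<s<\min\{\diam(\Sigma)/2,\,2/m(L)\}.
\]
\end{corollary}

Finally, we obtain the limit of the problems of \cite{tilzuc} as $p\to1$.

\begin{corollary}[Nonlinear eigenvalues]\label{cor.p}
Let $\Omega$ and $L\ge L_0$ be as in Theorem~\ref{teo:value}, and let $\Sigma_p$ maximize $\lambda_p(\Omega\setminus\Sigma)$ among continua of length $L$. As $p\to1^+$, the values $\lambda_p(\Omega\setminus\Sigma_p)$ tend to $(P(\Omega)+2L)/|\Omega|$, and every Hausdorff limit point of $\Sigma_p$ is a simple $C^{1,1}$ curve of length $L$ contained in $\Omega$.
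\end{corollary}

Several of our tools come from earlier work. Testing an isoperimetric inequality on circular arcs only is the method of Concus and Finn in capillarity; see \cite[Chapter~6]{finn}, and \cite{giu} for the link with domains that are their own Cheeger set. Curved strips were treated by Krej\v ci\v r\'ik and Pratelli \cite{krepra}. Our identity \eqref{identity} is a signed form of the Steiner formulas behind the inner Cheeger formula of \cite{kawlac,lns}. Cheeger constants of cells with mixed boundary conditions are also used, for a different problem, in \cite{bbv}.

Sections~\ref{sec.sets} and \ref{sec.cells} contain the tools. The theorems are proved in Section~\ref{sec.prob} and the corollaries in Section~\ref{sec.app}.

\section{Length estimates and Cheeger sets of slit domains}\label{sec.sets}

We write $\dist(x,K)$ for the distance from $x$ to $K$, and $K^t:=\{\dist(\cdot,K)\le t\}$. Recall that a continuum of finite length is a Lipschitz image of an interval, and hence arcwise connected.

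\begin{lemma}[Upper bound]\label{lem.upper}
Let $\Omega$ be of class $C^{1,1}$ and let $\Sigma\subset\overline\Omega$ be a continuum of finite length. For every Lipschitz function $\varphi\ge0$ on $\mathbb R^2$,
\begin{equation}\label{upper}
h(\Omega\setminus\Sigma)\int_\Omega\varphi\le\int_\Omega|\nabla\varphi|+\int_{\partial\Omega}\varphi\,d\haus+2\int_\Sigma\varphi\,d\haus .
\end{equation}
In particular, $h(\Omega\setminus\Sigma)\le(P(\Omega)+2\haus(\Sigma))/|\Omega|$.
\end{lemma}

\begin{proof}
By \cite[Theorem~3.2.39]{fed}, $|K^t|/t\to2\haus(K)$ as $t\to0$ for every compact $K\subset\Sigma$. Hence the measures $t^{-1}1_{\Sigma^t}\,dx$ converge weakly to twice the length measure on $\Sigma$. Likewise, $t^{-1}1_{\Omega\cap(\partial\Omega)^t}\,dx$ converges to the length measure on $\partial\Omega$. Now test \eqref{cheeger} with $\varphi\min\{1,\dist(\cdot,\Sigma\cup\partial\Omega)/t\}$ and let $t\to0$.
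\end{proof}

\begin{proposition}[The case of equality]\label{prop.rigid}
In Lemma~\ref{lem.upper}, suppose that $\haus(\Sigma)>0$ and that $h:=h(\Omega\setminus\Sigma)$ equals $(P(\Omega)+2\haus(\Sigma))/|\Omega|$. Then $\Sigma$ is a simple $C^{1,1}$ curve contained in $\Omega$, with $|\kappa|\le h$.
\end{proposition}

\begin{proof}
Taking $\varphi=1-\psi$ in \eqref{upper}, we obtain for every Lipschitz function $0\le\psi\le1$
\begin{equation}\label{local}
\int_{\partial\Omega}\psi\,d\haus+2\int_\Sigma\psi\,d\haus\le\int_\Omega|\nabla\psi|+h\int_\Omega\psi .
\end{equation}

1. \emph{No contact with the boundary.} Suppose that $x\in\Sigma\cap\partial\Omega$, and let $\psi$ decrease radially to the characteristic function of $\overline{B_s(x)}$. For small $s$ the left-hand side of \eqref{local} is at least $2s+2s$, while the right-hand side becomes $\pi s+o(s)$. This is impossible.

2. \emph{Every simple arc in $\Sigma$ is of class $C^{1,1}$.} Let $\gamma$ be such an arc, parametrized by arclength. Let $\ell$ be its length, $d$ the distance between its endpoints, and $K$ its convex hull. The perimeter of $K$ (twice its length, if $K$ is a segment) is at most $\ell+d$. Moreover, $K$ lies in the ellipse with major axis $\ell$ and foci at the endpoints. Using $\psi=(1-\dist(\cdot,K)/t)^+$ and letting $t\to0$, we find
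\[
2\ell\le\ell+d+\frac\pi4\,h\,\ell\sqrt{\ell^2-d^2},\qquad\text{whence}\qquad \ell-d\le\frac{\pi^2}8h^2\ell^3 .
\]
If $e$ is the direction of the chord, then $\int_0^\ell|\gamma'-e|^2=2(\ell-d)\le\pi^2h^2\ell^3/4$. The same holds on every subarc, so $\gamma'$ is Lipschitz up to the endpoints by Campanato's criterion.

3. \emph{The set $\Sigma$ is a simple curve.} It cannot contain three arcs that meet only at a common initial point. Indeed, any two of them would form a $C^1$ arc, so their three initial directions would be pairwise opposite. Consequently, if $\Sigma$ contains a Jordan curve, it coincides with that curve.

Suppose it contains none. Join the points of a dense sequence of $\Sigma$, one at a time, to the arc already built. Each junction must occur at an endpoint, so we obtain an increasing sequence of arcs of bounded length. The closure of their union is $\Sigma$, and it is a Lipschitz curve that is injective on the interior of its parameter interval. Since $\Sigma$ contains no Jordan curve, this curve is injective on the closed interval as well.

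4. \emph{The curvature bound.} Let the graph of $f\in C^{1,1}(I)$ be a piece of $\Sigma$. Take $\zeta\in C_c^\infty(I)$ and a cutoff $\chi\in C_c^\infty(I;[0,1])$ equal to $1$ on the support of $\zeta$. Let $J_x$ be the interval with endpoints $f(x)$ and $f(x)+\varepsilon\zeta(x)$. We use $\psi(x,y)=\chi(x)(1-\dist(y,J_x)/t)^+$ in \eqref{local} and let $t\to0$. This gives
\[
\int_I\sqrt{1+f'^2}\le\int_I\sqrt{1+(f'+\varepsilon\zeta')^2}+h|\varepsilon|\int_I|\zeta| .
\]
Letting $\varepsilon\to0^\pm$, we conclude that $|(f'/\sqrt{1+f'^2})'|\le h$ almost everywhere.
\end{proof}

The rest of this section is needed only for Theorem~\ref{teo:mon} and its consequences, except for the following classical fact \cite[Theorems~21.8 and 28.1]{mag}. Call $E\subset\mathbb R^2$ \emph{almost minimal} in an open set $U$ if, for some $\Lambda$, one has $P(E;B)\le P(F;B)+\Lambda|E\triangle F|$ whenever $B\Subset U$ is a small ball and $E\triangle F\Subset B$. Then, up to a null set, $E\cap U$ is open and its boundary in $U$ is of class $C^1$.

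\begin{definition}[Cheeger sets]\label{def.rel}
For a bounded open set $A$ let
\[
P_A(E):=\inf\Big\{\liminf_{j\to\infty}P(E_j):\ E_j\Subset A,\ |E_j\triangle E|\to0\Big\},
\]
so that $h(A)=\inf_E P_A(E)/|E|$. A \emph{Cheeger set} of $A$ is a set $E$ of positive area with $P_A(E)=h(A)|E|$.
\end{definition}

\begin{lemma}\label{lem.rel}
Let $A=\Omega\setminus\Sigma$, where $\Sigma$ is empty or a continuum of finite length.
\begin{itemize}
\item[(i)] Cheeger sets of $A$ exist and may be taken open. There are finitely many of them, $E_1,\dots,E_q$, such that every Cheeger set contains some $E_i$.
\item[(ii)] If $E$ contains a ball $B\Subset A$, and an open set $A'\subset A$ misses a diameter of $B$, then $P_{A'}(E)\ge P_A(E)+\diam B$.
\item[(iii)] If $E\subset\Omega$ has distance greater than $2\delta$ from $\Sigma$, then $P_A(E)=P_{\Omega\setminus\Sigma^\delta}(E)=P(E)$.
\end{itemize}
\end{lemma}

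\begin{proof}
Let $E_j\Subset A$ converge to $E$ with bounded perimeters, and let $F\triangle E\Subset B\Subset A$. For almost every slightly smaller concentric ball $B'$, the traces of $E_j$ on $\partial B'$ converge along a subsequence. The sets $F_j:=(F\cap B')\cup(E_j\setminus B')\Subset A$ then satisfy
\begin{equation}\label{paste}
P(F_j)\le P(E_j)-P(E_j;B')+P(F;B')+o(1).
\end{equation}

(i) The functional $P_A\ge P$ is lower semicontinuous in $L^1$. With the isoperimetric inequality, this shows that the Cheeger sets form a nonempty compact family and have area at least $4\pi/h(A)^2$. By \eqref{paste} they are almost minimal in $A$, hence open. The inequality $P_A(E\cap F)+P_A(E\cup F)\le P_A(E)+P_A(F)$ is inherited from $P$, so the intersection of two Cheeger sets is either null or a Cheeger set. Minimizing the area, we see that each Cheeger set contains one that is minimal for inclusion. The minimal ones are pairwise disjoint, and therefore finite in number.

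(ii) Apply \eqref{paste} with $F=E$ and a sequence that is optimal for $P_{A'}(E)$. Slicing orthogonally to the diameter gives $\liminf P(E_j;B')\ge2\diam B'\ge\diam B$.

(iii) Since $\Omega$ is Lipschitz, the flow of a smooth inward field yields sets $E_j\Subset\Omega$ that converge to $E$, with $P(E_j)\to P(E)$. For short times they stay away from $\Sigma^\delta$.
\end{proof}

\section{Cells}\label{sec.cells}

In this section lengths are normalized so that the Cheeger constant to be achieved is $1$. We describe the pieces from which the optimal configuration is assembled.

\begin{definition}[Cells and stability]
A \emph{cell} is a Lipschitz Jordan domain $A$ together with a closed $C^{1,1}$ arc $\Gamma\subset\partial A$, the \emph{wall}, such that $|A|=\haus(\Gamma)$. We require that at each endpoint of $\Gamma$ the boundary continue along a segment, called a \emph{mirror}, which makes an interior right angle with $\Gamma$. Either there are two mirrors, joined by a closed arc called the \emph{roof}, or there is a single mirror and no roof. The cell is \emph{stable} if
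\begin{equation}\label{stable}
\int_Au\le\int_A|\nabla u|
\end{equation}
for every Lipschitz function $u\ge0$ that vanishes on $\Gamma$.
\end{definition}

No condition is imposed on $u$ along the mirrors or the roof. Stable cells can therefore be placed side by side in any way.

We parametrize the wall by arclength, $\gamma\colon[0,\ell]\to\Gamma$, with $A$ on its left. Let $n$ be the normal pointing into $A$, let $\gamma''=\kappa n$, and set
\[
c(s):=\gamma(s)+n(s),\qquad\text{so that}\qquad c'=(1-\kappa)\gamma' .
\]

\begin{definition}[Critical arcs]
A \emph{critical arc} is an open arc $\alpha\subset A$ of a unit circle, with two distinct endpoints on $\partial A$, such that
\begin{itemize}
\item[(a)] if $\gamma(s)$ is an endpoint, the center of the circle is $c(s)$;
\item[(b)] if an endpoint is interior to a mirror, the center lies on the line of that mirror.
\end{itemize}
We denote by $A_\alpha$ the component of $A\setminus\alpha$ adjacent to the inner side of $\alpha$, and we set
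\[
G(\alpha):=\haus(\alpha)+\haus(\Gamma\cap\partial A_\alpha)-|A_\alpha| .
\]
\end{definition}

The next lemma is the criterion of Concus and Finn in the form that we need.

\begin{lemma}[Stability criterion]\label{lem.crit}
If $G(\alpha)\ge0$ for every critical arc, then the cell is stable.
\end{lemma}

\begin{proof}
For $E\subset A$ let $J(E):=P(E;A)+\int_\Gamma1_E\,d\haus-|E|$, where $1_E$ on $\Gamma$ denotes the trace. By the coarea formula it suffices to prove that $J\ge0$. The first two terms add up to the perimeter of $E$ in the open set $\mathbb R^2\setminus\overline{\partial A\setminus\Gamma}$. Hence $J$ is lower semicontinuous and has a minimizer $E$. This set is almost minimal in $A$ and has curvature $1$ there. So $\partial E\cap A$ is a countable disjoint union of unit circles and of unit circular arcs with endpoints on $\partial A$, and $E$ lies on their inner sides.

We claim that the arcs with distinct endpoints are critical. Let $p$ be an endpoint that is not on the roof. If $p$ lies on a mirror, we first double $A$ and $E$ near $p$ by reflection. Then, near $p$, the set $E$ minimizes perimeter minus area among subsets of $A$; in the doubled case one sees this by testing with the two halves of a competitor. Near $p$, the set $A$ is now either a full neighborhood or a $C^{1,1}$ domain. In the second case the divergence theorem, applied to a Lipschitz unit extension of the normal, gives $P(F\cap A;B)\le P(F;B)+C|F\setminus A|$ for local competitors $F$. In both cases $E$ is almost minimal near $p$, so $\partial E$ is of class $C^1$ there. If $p\in\Gamma$, the outer normals of $E$ and $A$ agree at $p$, which is (a). If $p$ is interior to a mirror, the normal of $E$ at $p$ is invariant under the reflection, which is (b).

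Since $|A|=\haus(\Gamma)$, there is a Lipschitz function $\Psi$ on $\partial A$ such that $x\,dy-d\Psi$ equals $ds$ on $\Gamma$ and $0$ on the rest of $\partial A$. Extend $\Psi$ to a Lipschitz function that is smooth in $A$. The field $z:=(x-\Psi_y,\Psi_x)$ is bounded and continuous in $A$, has divergence $1$, and has outer normal trace $1_\Gamma$. The Gauss--Green formula for such fields \cite{anz} reads
\[
|F|-\int_\Gamma1_F\,d\haus=\int_{A\cap\partial^*F}z\cdot\nu_F\,d\haus
\]
for every $F\subset A$ of finite perimeter. Taking $F=E$, we get $J(E)=\sum_\alpha\int_\alpha(1-z\cdot\nu_E)\,d\haus$, where $\alpha$ runs over the components of $\partial E\cap A$. If $\alpha$ is critical, the choice $F=A_\alpha$ shows that its term is $G(\alpha)$. Otherwise $\overline\alpha$ is a full circle, and taking for $F$ the enclosed disc shows that its term is $2\pi-\pi$. Hence $J(E)\ge0$.
\end{proof}

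We now introduce the meanders. For $T>2$ define $\theta\in(0,\pi/2]$, $\rho$ and $\xi$ by
\[
\begin{array}{llll}
\dfrac{2\theta}{\sin\theta}=T,\quad&\rho=\dfrac{\pi-1}2,&\xi=0,&\text{if }T\le\pi,\\[3mm]
\theta=\dfrac\pi2,&\rho=\dfrac{T-1}{T+2-\pi},\quad&\xi=\rho(T-\pi),\quad&\text{if }T\ge\pi .
\end{array}
\]
These quantities are continuous in $T$, and $1<\rho\le(\pi-1)/2$. Put $w(T):=2\rho\sin\theta$ and $Q_T:=(0,w(T))\times(-T,0)$. Let $\Gamma_T$ be the curve that starts horizontally from the left side of $Q_T$, turns left through the angle $\theta$ on a circle of radius $\rho$, goes straight for a length $\xi$, and turns right through $\theta$ on a circle of radius $\rho$. We place it symmetrically about the center of $Q_T$, as in Figure~\ref{fig}. Then
\[
\haus(\Gamma_T)=2\rho\theta+\xi=|Q_T|/2,
\]
so $\Gamma_T$ divides $Q_T$ into two congruent cells.

The endpoints of $\Gamma_T$ lie at distance $g(T):=T/2-\rho(1-\cos\theta)-\xi/2$ from the bottom and from the top, respectively. For $T\ge\pi$ one computes $g=1/2$. For $T<\pi$, the inequality $\sin\theta-\theta\cos\theta\le\sin^3\theta$ gives $dg/d\theta\le(1-\rho)\sin\theta<0$. Together with a Taylor expansion at $\theta=0$, this yields
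\begin{equation}\label{gap}
\tfrac12\le g<1,\qquad g(T)=\tfrac12\ \text{ for }T\ge\pi,\qquad g(T)=1+O(T-2)\ \text{ as }T\to2 .
\end{equation}

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.65,baseline=(current bounding box.center)]
\fill[gray!20] (0,-4.5) arc (-90:0:1.037) -- ++(0,1.926) arc (180:90:1.037) -- (2.074,0) -- (0,0) -- cycle;
\draw[very thin] (0,-5) rectangle (2.074,0);
\draw[very thick] (0,-4.5) arc (-90:0:1.037) -- ++(0,1.926) arc (180:90:1.037) node[right] {$\Gamma_T$};
\draw[dashed] (0,-3.5) arc (-90:0:0.037) -- ++(0,1.926) arc (180:90:2.037) node[right] {$c$};
\end{tikzpicture}
\qquad\qquad
\begin{tikzpicture}[scale=0.28,baseline=(current bounding box.center)]
\fill[gray!20] (0,-1) -- (6,-1) arc (-90:90:1) -- (0,1) -- cycle;
\draw[very thick] (0,-1) -- (6,-1) arc (-90:90:1) -- (0,1) arc (90:270:2) -- (6,-3) arc (-90:90:3) -- (0,3) arc (90:270:4) -- (6,-5) arc (-90:90:5) -- (0,5) arc (90:270:6) -- (3,-7);
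\end{tikzpicture}
\caption{Left: the rectangle $Q_T$ for $T=5$, with its model cell shaded. Right: the core used in Section~\ref{sec.prob}, with its central cell shaded (the slight bulge of the upper strands is not drawn).}\label{fig}
\end{figure}

A \emph{model cell} is either the part of some $Q_T$ above $\Gamma_T$, or a \emph{flat} cell $(0,w)\times(-1,0)$ whose wall is the bottom side. We say that cells $A_j$ \emph{converge} to a model cell if, after isometries, their walls converge in $C^1$ to its wall, and their roofs are graphs of functions that tend to $0$ in $W^{1,\infty}$.

\begin{proposition}[Stability near the models]\label{prop.stable}
Let $A_j$ be cells that converge to a model cell, and whose walls satisfy $|\kappa|<1$ almost everywhere. Then $A_j$ is stable for large $j$.
\end{proposition}

\begin{proof}
Otherwise, by Lemma~\ref{lem.crit} and after passing to a subsequence, there are critical arcs $\alpha_j\subset A_j$ with $G(\alpha_j)<0$. We may assume that they converge and that they all fall under one of the following three cases. In the model, the direction of $\gamma'$ ranges in $[0,\pi/2]$ and is horizontal at both ends. Hence both components of $c=(c_1,c_2)$ are nondecreasing, and $0<c_1(s)<w$ for $0<s<\ell$.

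1. \emph{No endpoint lies on the roof.} For large $j$ the curve $c$ of $A_j$ is injective, because $c'\cdot(1,1)>0$. It meets the line of a mirror only at the corresponding end of $[0,\ell]$. Near that end this holds because $\gamma'$ is almost orthogonal to the mirror, and elsewhere it holds by convergence to the model. Moreover, the lines of the two mirrors do not meet within distance $1$ of $A_j$. By (a) and (b), the arc $\alpha_j$ is therefore a semicircle with its diameter on one mirror. Then $G(\alpha_j)=\pi-\pi/2>0$.

2. \emph{An endpoint lies on the roof, and none lies on the wall.} If the component of $A_j\setminus\alpha_j$ on the inner side of $\alpha_j$ is adjacent to the wall, then $G(\alpha_j)>0$, since $|A_j|$ equals the length of the wall. Otherwise $G(\alpha_j)$ is the length $a_j$ of $\alpha_j$ minus the area that $\alpha_j$ cuts off. If $a_j\to0$, this area is $O(a_j^2)$. If $a_j\to a>0$, it tends to the area $(a-\sin a)/2$ of a circular segment or, by (b), to the area $(2a-\sin2a)/4$ of half a segment. Both are less than $a$, so $G(\alpha_j)>0$ for large $j$.

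3. \emph{The arc joins the wall to the roof.} Orient the boundary of the inner component positively, and recall that its area is $-\oint y\,dx$. The roof and the mirrors contribute $o(1)$ to this integral. Thus $G(\alpha_j)$ tends to
\[
G_\infty:=\int(ds+y\,dx),
\]
where the path of integration is one of the following, for some $s\in[0,\ell]$. Either it is the model wall $\gamma([0,s])$ followed by a counterclockwise arc that ends on $\{y=0\}$. Or it is a counterclockwise arc that starts on $\{y=0\}$, followed by $\gamma([s,\ell])$. In both cases the arc has center $c(s)$ and lies in $\{y\le0\}$.

Along these paths we can write $x+iy=c+e^{i\omega}$, with $dc=ie^{i\omega}d\sigma$ and $ds=d\sigma+d\omega$. On the wall $e^{i\omega}=-n$ with $\omega\in[-\pi/2,0]$, and on the arc $c$ is constant. We have
\[
y\,dx=c_2\,dc_1-c_2\sin\omega\,d\omega-\sin^2\omega\,(d\sigma+d\omega)
\]
and $d(c_2\cos\omega)=\cos^2\omega\,d\sigma-c_2\sin\omega\,d\omega$. Therefore
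\begin{equation}\label{identity}
ds+y\,dx=\cos^2\omega\,d\omega+c_2\,dc_1+d(c_2\cos\omega).
\end{equation}
Set $I(s):=-\int_0^sc_2\,dc_1$. At both ends of the wall $\omega=-\pi/2$, so integrating \eqref{identity} over the whole wall gives $I(\ell)=|A|-\ell=0$. Let $\beta\in[-\pi/2,\pi/2]$ satisfy $\sin\beta=-c_2(s)$. The arc meets $\{y=0\}$ at $\omega=\beta$ in the first case, and at $\omega=-\pi-\beta$ in the second. Integrating \eqref{identity}, we obtain in the two cases, respectively,
\begin{equation}\label{ginf}
G_\infty=\frac\pi4+\frac{\beta-\sin\beta\cos\beta}2\mp I(s).
\end{equation}

For a flat cell $c_2\equiv0$, and so $G_\infty=\pi/4$. For the cell of $Q_T$, \eqref{gap} gives $c_2\le c_2(\ell)=1-g\le1/2$, whence $\beta\ge-\pi/6$. Since $c_2$ is nondecreasing and $I(0)=I(\ell)=0$, we have $0\le I\le\int_0^\ell c_2^+\,dc_1$. At the beginning of the last arc of $\Gamma_T$ we have $c_2=\cos\theta+(\xi-T)/2<0$. From there on, $c$ moves along a circle of radius $\rho+1$ up to its top point, at height $1-g$. Consequently
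\[
0\le I\le(1-g)\sqrt{(\rho+1)^2-(\rho+g)^2}\le\tfrac12\sqrt{\rho+\tfrac34}<0.68 .
\]
The function $\beta-\sin\beta\cos\beta$ is increasing, so \eqref{ginf} gives
\[
G_\infty\ge\frac\pi6+\frac{\sqrt3}8-0.68>0.05 .
\]
In each case we have contradicted $G(\alpha_j)<0$.
\end{proof}

We use this proposition to build meanders in slightly deformed rectangles.

\begin{lemma}[Tiles]\label{lem.tile}
Let $T>2$, and let $Q_j$ be domains bounded by two segments and two graphs. Suppose that the segments converge to the vertical sides of $Q_T$, and that the graphs converge in $W^{1,\infty}$ to its horizontal sides. Let $p_j,q_j$ be points of the two segments that converge to the endpoints of $\Gamma_T$. Then for large $j$ there is an arc from $p_j$ to $q_j$ that divides $Q_j$ into two stable cells, of which it is the common wall.
\end{lemma}

\begin{proof}
Let $\gamma$ parametrize $\Gamma_T$. Choose cubic polynomial maps $\eta_j\to0$ such that $\gamma+\eta_j$ joins $p_j$ to $q_j$ and is orthogonal to the two segments. Let $\zeta_1,\zeta_2$ be smooth functions with integral $1$, supported inside the first and the second circular arc of $\Gamma_T$. For small $(a,b)$ and large $j$, the curve
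\[
\gamma+\eta_j+(a\zeta_1+b\zeta_2)\,n
\]
is a simple arc that divides $Q_j$ in two. Let $F_j(a,b)\in\mathbb R^2$ consist of the area above this curve and its length. Near the origin, $F_j$ converges uniformly to the corresponding smooth map $F$ for $Q_T$, and
\[
F(0)=\tfrac12(|Q_T|,|Q_T|),\qquad DF(0)=\begin{pmatrix}-1&-1\\-1/\rho&1/\rho\end{pmatrix}.
\]
This matrix is invertible. By Brouwer degree there are $(a_j,b_j)\to0$ with $F_j(a_j,b_j)=\frac12(|Q_j|,|Q_j|)$. The two parts of $Q_j$ are then cells, each of which converges to the model cell of $Q_T$, and $|\kappa|\le1/\rho+o(1)$. Proposition~\ref{prop.stable} applies.
\end{proof}

The next piece turns a straight strand into a meander.

\begin{lemma}[Adapter]\label{lem.adapter}
There is $T_0\in(2,\pi)$ such that $(0,1)\times(0,T_0)$ is divided into two stable cells by a common wall that joins $(0,1)$ to $(1,g(T_0))$.
\end{lemma}

\begin{proof}
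Let $T=2+\varepsilon$. By \eqref{gap} there is a smooth function $f$ on $[0,1]$ with
\[
f(0)=1,\quad f(1)=g(T),\quad f'(0)=f'(1)=0,\quad \int_0^1 f=\frac T2,\quad \|f-1\|_{C^2}=O(\varepsilon).
\]
Its graph has length $1+O(\varepsilon^2)<T/2$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with zero mean. By the intermediate value theorem, the graph of $f+a\zeta$ has length $T/2$ for some $a=O(\sqrt\varepsilon)$. This graph divides the rectangle into two cells, which converge to a flat cell as $\varepsilon\to0$. Proposition~\ref{prop.stable} concludes the proof.
\end{proof}

The last piece is the curved strip of \cite{krepra}. We include the short proof.

\begin{lemma}[Strips]\label{lem.strip}
Let $\gamma$ be a $C^{1,1}$ arc with $|\kappa|\le1$, and suppose that $(s,t)\mapsto\gamma(s)+tn(s)$ is injective for $|t|<1$, with image $A$. Then $|A|$ is the sum of the lengths of the two walls $t=\pm1$, and \eqref{stable} holds for every Lipschitz $u\ge0$ that vanishes on them.
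\end{lemma}

\begin{proof}
The Jacobian is $1-\kappa t$, which gives the first claim. The function $q:=t-\kappa(1+t^2)/2$ satisfies $\partial_tq=1-\kappa t$ and
\[
1-\kappa t\pm q=(1\pm t)\big(1\mp\kappa(1\pm t)/2\big)\ge0 .
\]
Hence $\int u\,(1-\kappa t)\,dt=-\int q\,\partial_tu\,dt\le\int|\nabla u|(1-\kappa t)\,dt$, and it remains to integrate in $s$.
\end{proof}

\section{The maximization problem}\label{sec.prob}

\begin{proof}[Proof of Theorem~\ref{teo:value}]
Set $r:=|\Omega|/(P(\Omega)+2L)$. By Lemma~\ref{lem.upper}, it suffices to find, for every small $r$, a continuum of length $L$ whose complement in $\Omega$ has Cheeger constant at least $1/r$. We work in the dilated domain $\Omega_r:=\Omega/r$, which we cut into stable cells and one strip. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $r\to0$ and are uniform over the construction.

Choose coordinates and $a>0$ so that the stadium $S:=([0,a]\times\{0\})^a$ lies in $\Omega$. Put $R:=a/r$ and $k:=\lfloor R/2\rfloor$.

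1. \emph{The core.} Let $f(x):=15\pi R^{-5}x^2(R-x)^2$ on $[0,R]$, so that $\int_0^Rf=\pi/2$ and $f''=O(R^{-3})$. For $0<t\le2R$, let $H_t$ be the curve from $(0,-t)$ to $(0,t)$ made of three parts: the segment $[0,R]\times\{-t\}$, the right semicircle of radius $t$ about $(R,0)$, and the parallel curve at distance $t$ above the graph of $f$. For $t\ge0$, let $C_t$ be the left semicircle about $(0,-1)$ from $(0,t)$ to $(0,-t-2)$. Our curve begins with the spiral
\[
\Sigma_0:=H_1\cup C_1\cup H_3\cup C_3\cup\dots\cup H_{2k-1}\cup C_{2k-1}\cup\big([0,R/2]\times\{-2k-1\}\big),
\]
shown in Figure~\ref{fig}. The space between its turns is a strip as in Lemma~\ref{lem.strip}, with midline
\[
C_0\cup H_2\cup C_2\cup\dots\cup H_{2k-2}\cup C_{2k-2}\cup\big([0,R/2]\times\{-2k\}\big).
\]
Along $C_0$, one wall of the strip reduces to the point $(0,-1)$.

There remains the central region $A_0$, bounded by $H_1$ and by the mirror $\{0\}\times[-1,1]$. Let $\ell_f$ be the length of the graph of $f$. Since this graph has zero total curvature,
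\[
|A_0|=R+\ell_f+\frac\pi2+\int_0^Rf=R+\ell_f+\pi=\haus(H_1),
\]
so $A_0$ is a cell. Its curve $c$ runs once around the boundary of $\{0\le y\le f(x)\}$, starting and ending at $(0,0)$ and pausing at $(R,0)$. Hence the only critical arcs are the right unit semicircle about $(0,0)$ and the left one about $(R,0)$. They cut off a half disc and a disc, respectively, so $G>0$ for both. By Lemma~\ref{lem.crit}, $A_0$ is stable.

2. \emph{The collars.} Consider the inner side of $\partial\Omega_r$, and the outer side of the last turn of $\Sigma_0$, from $(R/2,-2k+1)$ to $(R/2,-2k-1)$. Both curves have curvature $O(r)$. Divide them into arcs with lengths in $[1,2]$. To each arc $\gamma\colon[0,\ell]\to\mathbb R^2$ attach, on the indicated side, the region
\[
\{\gamma(s)+tn(s):\ 0<s<\ell,\ \ 0<t<1+b\min\{s,\ell-s\}\}.
\]
Here $b=O(r)$ is chosen so that the area equals $\ell$; for a straight arc $b=0$. These regions are disjoint cells. As $r\to0$, any sequence of them has a subsequence that converges to a flat cell. By Proposition~\ref{prop.stable}, they are all stable when $r$ is small.

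The part of $\Omega_r$ not yet covered is a ring $D$. Its inner boundary consists of a curve that winds once from $(R/2,-2k)$ to $(R/2,-2k-2)$, and of the vertical segment between these points. The spiral $\Sigma_0$ ends at the midpoint of this segment. We place the adapter of Lemma~\ref{lem.adapter}, reflected vertically, on
\[
(R/2,R/2+1)\times(-2k-T_0,-2k)\subset D .
\]
Its wall continues $\Sigma_0$ and ends at distance $g(T_0)$ from the line $y=-2k$.

3. \emph{Three ribbons.} The ring $\Omega\setminus S$ is conformally equivalent to a cylinder. Its boundary is of class $C^{1,1}$, so by the Kellogg--Warschawski theorem \cite[Section~3.3]{pom} the equivalence extends to an angle-preserving $C^1$ diffeomorphism
\[
\Phi\colon(\mathbb R/\mathbb Z)\times[0,b_0]\to\overline{\Omega\setminus S}.
\]
We normalize it so that $\Phi(0,0)=(a/2,-a)$ and $\Phi(\cdot,0)$ runs counterclockwise along $\partial S$. We extend $\Phi$ to a $C^1$ embedding of a slightly longer cylinder, and use the coordinates
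\[
X(\tau,v):=\Phi(\tau,rv)/r,\qquad \mu:=|\partial_vX| .
\]
The factor $\mu$ lies between two positive constants. On any part of $D$ of bounded diameter, $\mu$ varies by $o(1)$, and the map $(\tau/r,v)\mapsto X$ is $o(1)$-close in $C^1$ to a similarity of ratio $\mu$.

Apart from the vertical segment, the two boundary curves of $D$ stay within distance $O(1)$ of $\partial S/r$ and of $\partial\Omega_r$, and their tangents are within $o(1)$ of the tangents of those curves. They are therefore graphs $v=v_-(\tau)$ and $v=v_+(\tau)$, with
\[
|v_-|\le C,\qquad|v_+-b_0/r|\le C,\qquad v_\pm'=o(1/r).
\]
Here $v_+$ is periodic, while $v_-$ is defined on an interval with endpoints $o(1)$ and $1+o(1)$. In the same way, the outer side $y=-2k-T_0$ of the adapter is a graph $v=V(\tau)$ over an interval $[\tau_0,\tau_1]$, with $\tau_0,\tau_1=o(1)$. At $\tau_1$ we have $\mu\,(V-v_-)=T_0+o(1)$.

We prolong $V$ to a spiral. Fix $\tau_*\in(0,1/4)$ so small that
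\begin{equation}\label{taustar}
T_0\,\mu(\tau,0)>2\mu(0,0)\qquad\text{for }|\tau|\le\tau_* .
\end{equation}
Fix a large constant $M$, and for small $r$ choose an integer $N$ such that $\delta:=b_0/(r(N+2))$ lies in $[M,2M]$. Set $V(\tau):=\delta(\tau+1)$ for $\tau\ge\tau_*$, and let $V-v_-$ be affine on $[\tau_1,\tau_*]$. Then $V'=o(1/r)$. Consider the three \emph{ribbons}
\[
\begin{array}{lll}
D_1:&\quad v_-(\tau)<v<V(\tau),&\quad\tau_1<\tau<1,\\[1mm]
D_2:&\quad V(\tau-1)<v<V(\tau),&\quad1<\tau<N,\\[1mm]
D_3:&\quad V(\tau-1)<v<v_+(\tau),&\quad N<\tau<N+1 .
\end{array}
\]
We call the lower graph of a ribbon its \emph{inner side} and the upper graph its \emph{outer side}. Its \emph{thickness} $T(\tau)$ is the difference of the two graphs, multiplied by the value of $\mu$ on the inner side.

If $M$ is large, $V-v_-$ is increasing on $[\tau_1,\tau_*]$, and everywhere else the difference of the two graphs lies between $3\delta/4-2C$ and $3\delta$. In view of \eqref{taustar}, we can fix $M$ so that the following holds for all small $r$. The thickness stays in a fixed compact subset of $(2,\infty)$. It equals $T_0+o(1)$ at the beginning of $D_1$, and it exceeds $\pi$ at the other five ends of the ribbons.

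Next we replace the coordinate lines at the ends of the ribbons by segments. At $\tau=\tau_1$ we use the right side of the adapter. At $\tau=1$ we use the line $x=R/2$. At $\tau=N$ and $\tau=N+1$ we use the chord from $X(N,V(N-1))$ to $X(N,v_+(N))$. Each segment is $o(1)$-close to the line it replaces, so the sides of the ribbons are lengthened or shortened by $o(1)$. The adapter and the three ribbons now partition $D$ up to a null set.

The ribbons meet as follows. The initial segment of $D_2$ is part of the final segment of $D_1$, and the two have the same \emph{outer} endpoint. The final segment of $D_2$ is part of the initial segment of $D_3$, and the two have the same \emph{inner} endpoint.

4. \emph{The tiles.} On the parameter interval of each ribbon consider the measure
\[
\frac{\mu\,d\tau}{r\,w(T(\tau))} .
\]
Its total mass tends to infinity. We can therefore divide the interval into an \emph{odd} number of parts of equal mass $1+o(1)$. At each division point we cut the ribbon along the chord that joins its two sides, and we call the resulting pieces tiles. Each part has length $O(r)$, so $T$ varies by $o(1)$ on it. Thus every tile is, after an isometry, $o(1)$-close to $Q_T$ in the sense of Lemma~\ref{lem.tile}, where $T$ is its thickness.

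On the successive cuts of a ribbon, including its two ends, we mark a point at distance $g(T)$ alternately from the inner and from the outer endpoint. In $D_1$ we start on the inner side, and as first mark we take the endpoint of the wall of the adapter, which is within $o(1)$ of the prescribed position. In $D_2$ we start on the outer side, and in $D_3$ on the inner side. Since the numbers of tiles are odd, $D_1$ finishes on the outer side and $D_2$ on the inner side. Since $g=1/2$ for $T\ge\pi$, the last mark of $D_1$ is the first mark of $D_2$, and the last mark of $D_2$ is the first mark of $D_3$.

For small $r$, every tile is divided into two stable cells by a wall that joins its two marks. Otherwise there would be a sequence of exceptional tiles with $r\to0$ and with thicknesses converging to some $T>2$, contradicting Lemma~\ref{lem.tile}.

5. \emph{Conclusion.} Let $\Sigma_r$ be the arc formed by $\Sigma_0$, the wall of the adapter, and the walls of all the tiles. Up to a null set, we have partitioned $\Omega_r$ into one strip and finitely many stable cells. Apart from finitely many points, their walls cover $\partial\Omega_r$ once and $\Sigma_r$ twice. Adding the areas, we get
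\[
|\Omega_r|=P(\Omega_r)+2\haus(\Sigma_r).
\]
By the definition of $r$, this says that $\Sigma:=r\Sigma_r$ has length exactly $L$. For $u\in C_c^\infty(\Omega_r\setminus\Sigma_r)$, we apply \eqref{stable} to $|u|$ on every piece and add the inequalities. This gives $h(\Omega_r\setminus\Sigma_r)\ge1$, that is, $h(\Omega\setminus\Sigma)\ge1/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:reg}]
By Theorem~\ref{teo:value}, Proposition~\ref{prop.rigid} applies to every maximizer. The maximizer just constructed contains $rH_1$, in which a segment is followed by a semicircle of radius $r=1/m(L)$. So it attains the curvature bound and is not of class $C^2$.
\end{proof}

\begin{remark}
Some smoothness of $\Omega$ is necessary. Lemma~\ref{lem.upper} also holds for polygons, and \eqref{local} fails when $\psi$ approximates the characteristic function of a small triangle at a convex vertex. Hence \eqref{formula} holds in no polygon, for any $L$. We do not know whether simple connectedness can be removed in general, nor whether closed curves occur among the maximizers.
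\end{remark}

\begin{proof}[Proof of Theorem~\ref{teo:mon}]
Let $A:=\Omega\setminus\Sigma$. Suppose first that a Cheeger set $E$ of $A$ has distance greater than $2\delta>0$ from $\Sigma$. A continuum $\Sigma'\supset\Sigma$ with $\haus(\Sigma'\setminus\Sigma)\le\delta$ lies in $\Sigma^\delta$. By Lemma~\ref{lem.rel}(iii), $h(\Omega\setminus\Sigma')\le P(E)/|E|=h(A)$, so $\Sigma$ is not improvable.

Conversely, suppose that the sets $E_1,\dots,E_q$ of Lemma~\ref{lem.rel}(i) all have distance zero from $\Sigma$. Choose small balls $B_i\Subset E_i$ with centers close to $\Sigma$. Add to $\Sigma$ a diameter of each $B_i$, and a shortest path in $\overline\Omega$ from the center of $B_i$ to $\Sigma$. Since $\Omega$ is Lipschitz, the total added length can be made less than any given $\varepsilon$. Call the resulting continuum $\Sigma'$, and let $E$ be a Cheeger set of $A':=\Omega\setminus\Sigma'$. If $h(A')=h(A)$, then
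\[
h(A)|E|\le P_A(E)\le P_{A'}(E)=h(A)|E| .
\]
So $E$ is a Cheeger set of $A$, it contains some $B_i$, and $P_{A'}(E)=P_A(E)$. This contradicts Lemma~\ref{lem.rel}(ii). Hence $h(A')>h(A)$.
\end{proof}

\section{Some applications}\label{sec.app}

\subsection{Irregular maximizers}

\begin{proof}[Proof of Corollary~\ref{cor.dumb}]
Let $\varepsilon=1/10$. Take a smooth simply connected dumbbell $\Omega$ that is symmetric under $x\mapsto-x$, contains a unit disc, and satisfies $\Omega\cap\{|x|<1\}=(-1,1)\times(-\varepsilon,\varepsilon)$. Then $h(\Omega)\le2$. Let $E$ be a Cheeger set of $\Omega$.

Suppose that almost every vertical slice of $E$ over $(1/2,1)$ had positive length. Deleting this part of $E$ would lower the perimeter by at least $1-4\varepsilon$ and the area by at most $\varepsilon$. This would make $P(\cdot)-h(\Omega)|\cdot|$ negative, which is impossible. The same argument applies over $(-1,-1/2)$. So two vertical lines, one over each interval, split $E$ into three parts without creating perimeter. The middle part has perimeter at least $1/\varepsilon$ times its area, and is therefore null. Hence one of the outer parts is a Cheeger set, and so is its mirror image.

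These two Cheeger sets are at distance at least $1$ from each other. A continuum $\Sigma$ of length less than $1$ has positive distance from one of them, so $h(\Omega\setminus\Sigma)=h(\Omega)$ by Lemma~\ref{lem.rel}(iii). Thus $\Sigma$ is a maximizer for its own length and is not improvable. This applies in particular to a union of infinitely many segments that issue from one point in distinct directions, which is not Ahlfors regular.
\end{proof}

\subsection{Convex domains}

We use the following result of \cite{kawlac}. A bounded convex open set $K\subset\mathbb R^2$ has a unique Cheeger set, and $1/h(K)$ is the unique $t>0$ such that $K_{-t}:=\{x\in K:\dist(x,\partial K)>t\}$ has area $\pi t^2$.

It implies the known concavity of $1/h$ under Minkowski combinations. Indeed, let $t=1/h(K)$, $t'=1/h(K')$ and $t_s=(1-s)t+st'$. Then $((1-s)K+sK')_{-t_s}$ contains $(1-s)K_{-t}+sK'_{-t'}$, whose area is at least $\pi t_s^2$ by the Brunn--Minkowski inequality.

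\begin{proof}[Proof of Corollary~\ref{cor.convex}]
1. \emph{Improvability.} Suppose that $\Sigma$ is not improvable, and put $h:=h(\Omega\setminus\Sigma)$. By Theorem~\ref{teo:mon}, some Cheeger set $E$ of $\Omega\setminus\Sigma$ has positive distance from $\Sigma$. Let $F$ differ from $E$ only in a small ball that meets $\overline E$. By Lemma~\ref{lem.rel}(iii) and the convexity of $\Omega$,
\[
0=P(E)-h|E|\le P(F\cap\Omega)-h|F\cap\Omega|\le P(F)-h|F\cap\Omega| .
\]
Hence $P(E)\le P(F)+h|E\setminus F|$. So $E$ is almost minimal in $\mathbb R^2$ and has a $C^1$ boundary. It is also locally convex, because otherwise filling in under a short chord would lower the perimeter. Its finitely many components are therefore convex Cheeger sets. Let $K$ be one of them, so that $h(K)=h$. For small $s>0$ the set $K_s:=(1-s)K+s\Omega$ lies in $\Omega\setminus\Sigma$, and thus
\[
\frac1h\ge\frac1{h(K_s)}\ge\frac{1-s}h+\frac s{h(\Omega)} .
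\]
It follows that $h=h(\Omega)$.

2. \emph{Monotonicity of $m$.} The function $m$ is nondecreasing, since any continuum can be lengthened. Let $\Sigma$ contain a diameter of a ball that is compactly contained in the unique Cheeger set of $\Omega$. As in the proof of Theorem~\ref{teo:mon}, Lemma~\ref{lem.rel}(ii) gives $h(\Omega\setminus\Sigma)>h(\Omega)$. So $m(L)>h(\Omega)$ for every $L>0$. By step 1 all maximizers are improvable, and hence $m$ is strictly increasing.

3. \emph{Density estimates.} We can now use the comparison argument of \cite{mipast,zuc}. Let $\Sigma$ be a maximizer and let $B=B_s(x)$ be as in the statement. Since $\Sigma$ joins $x$ to $\partial B$, the lower bound holds. The set $\Sigma':=(\Sigma\setminus B)\cup\partial(B\cap\Omega)$ is a continuum in $\overline\Omega$, and by convexity
\[
\haus(\Sigma')\le L-\haus(\Sigma\cap B)+2\pi s .
\]
Its complement in $\Omega$ is the disjoint union of an open subset of $\Omega\setminus\Sigma$ and of $B\cap\Omega$, and $h(B\cap\Omega)\ge2/s>m(L)$. Therefore $h(\Omega\setminus\Sigma')\ge m(L)$. By step 2 this forces $\haus(\Sigma')\ge L$, which is the upper bound.
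\end{proof}

\subsection{Nonlinear eigenvalues}

\begin{proof}[Proof of Corollary~\ref{cor.p}]
Cheeger's inequality $\lambda_p\ge(h/p)^p$, see \cite{kawfri}, applied to a maximizer of \eqref{prob}, gives $\liminf_{p\to1}\lambda_p(\Omega\setminus\Sigma_p)\ge m(L)$. By Blaschke's theorem, every sequence $p\to1$ has a subsequence along which $\Sigma_p$ converges to a continuum $\Sigma$, and $\haus(\Sigma)\le L$ by Go\l ab's theorem. Every $u\in C_c^\infty(\Omega\setminus\Sigma)$ is eventually admissible for $\lambda_p(\Omega\setminus\Sigma_p)$. Hence, along the subsequence,
\[
m(L)\le\limsup\lambda_p(\Omega\setminus\Sigma_p)\le h(\Omega\setminus\Sigma)\le\frac{P(\Omega)+2\haus(\Sigma)}{|\Omega|}\le m(L),
\]
by Lemma~\ref{lem.upper} and Theorem~\ref{teo:value}. So the values converge, $\Sigma$ has length $L$, and Theorem~\ref{teo:reg} applies to $\Sigma$.
\end{proof}

\end{document}
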